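# What UCB Sells For: The Auction Inside a Learning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A publisher who uses a bandit algorithm to pick an ad exchange and a price for each impression is running a mechanism, whether or not it was designed as one. Nazerzadeh, Paes Leme, Rostamizadeh and Syed asked what the equilibria of this mechanism are for unmodified UCB and other standard algorithms. We determine the worst-case equilibrium revenue over long horizons. However the buyers monitor each other and communicate, fixed-horizon UCB earns at least the revenue of the proportional-share auction in every approximate equilibrium, and hence at least half of the second price. Both bounds are tight. If each buyer's value is constant over time, UCB earns the full second price. If these constant values are private and i.i.d., all its equilibria converge to the outcome of the first-price auction. In contrast, anytime UCB1 and Gaussian Thompson sampling have approximate equilibria with vanishing revenue.

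## 1 Introduction

An online publisher often cannot make ad exchanges bid against each other. She must send each impression to one exchange with a price attached, and she sees only whether it is accepted. The natural response is to treat each pair of an exchange and a price as an arm, and to run a bandit algorithm. The exchanges, however, are long-lived, and they know that their answers determine their future offers.

Nazerzadeh, Paes Leme, Rostamizadeh and Syed [16] introduced this model. They added second-price payments and consistency checks to bandit algorithms, and exhibited an approximate equilibrium with sublinear regret against the second price. They left open the analysis of the equilibria of standard algorithms, which they likened to the study of first-price auctions. We take up that question: which auction does a standard learning algorithm run?

One might expect it to run none. Patient buyers in a repeated game can usually divide the market at a low price and punish anyone who asks for more. We show that UCB limits such punishments, and we identify the collusion that survives.

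**Our Model & Results** We use the model of [16], in which each buyer is myopic or strategic. We also allow strategic buyers to observe each other's offers and answers, and to communicate through a mediator. The seller runs UCB with the confidence radius of [16], which depends on the horizon $T$.

Our starting point is that UCB runs a descending clock. At any level of the clock, any buyer can take all the remaining impressions at about that price. His rivals receive no further offers, so they cannot retaliate. This leads to a guarantee that holds in *every* approximate equilibrium (Theorem 1). UCB earns at least the revenue of the proportional-share auction. In particular, for every $m$ it earns a $1-1/m$ fraction of the $m$-th highest buyer's benchmark revenue.

The clock differs from that of a Dutch auction because the index is an average, so early payments buy the right to reject later. Consider two buyers who each value an impression at $1$ with probability $\mu$, and at $0$ otherwise. Each rejects all prices but $\mu$, accepts his first $T/4$ offers at that price, and then buys only the valuable impressions. This is an approximate equilibrium with revenue $(\mu+\mu^2)/2$ per round, whereas the second price is $\mu$. A general version of this example shows that the proportional-share bound is tight (Theorem 2). In the related model of strategic arms [6], the bound is the exact worst equilibrium revenue on every instance (Theorem 3).

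The right to reject is worthless to a buyer whose value does not fluctuate. For such buyers the analogy drawn in [16] becomes a theorem. With i.i.d. private values, every approximate equilibrium of UCB has the winner and the price of the first-price auction (Theorem 4). For regular priors, UCB with a reserve therefore earns Myerson's optimal revenue.

These guarantees do not follow from low regret. If $\log T$ is replaced by $\log t$ in the index, or if the seller uses Gaussian Thompson sampling, then any one buyer can obtain almost all impressions almost for free in some approximate equilibrium (Theorem 5).

**Related Work** Braverman, Mao, Schneider and Weinberg [6] study arms that choose how much of their reward to pass on. They show that every algorithm with low adversarial regret has, on some instance, an approximate equilibrium with sublinear revenue. Ben Yahmed, Calauzènes and Perchet [3] extend this to arms that communicate over a network. The positive results in [4, 6, 16] use specially designed mechanisms.

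The closest work on unmodified UCB is [7, 9]. Esmaeili, Shin and Slivkins [7] exclude low-revenue equilibria in a model of costly effort. They assume that arms see only their own history and that sufficiently many arms, more than two, tie for the top performance. They also show that UCB competes with the best honest arm, and the myopic part of Theorem 1 is the analogue of that fact. Our guarantee needs no restriction on monitoring, no ties and no honest buyer. Feng, Parkes and Xu [9] give arms fixed manipulation budgets and show that spending them at once is dominant against fixed-horizon UCB. The buyers in Theorem 2 also pay early, but the amounts are determined in equilibrium.

We borrow several ideas. The proportional-share auction goes back to Tullock [18] and Kelly [11]. Our clock resembles Weber's prevailing charge [19], and index policies are connected to descending auctions in [13]. The proof of Theorem 1 examines the lowest price that occurs, as Feldman, Lucier and Nisan [8] do for correlated equilibria of first-price auctions. The proof of Theorem 4 combines the upward deviations of Bergemann, Brooks and Morris [5] with Myerson's envelope argument [15]. Lopomo, Marx and Sun [14] prove an earlier no-collusion result for symmetric bidders in a mediated one-shot first-price auction. Running UCB on a price grid is due to Kleinberg and Leighton [12].

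## 2 Preliminaries

There are $n\ge2$ buyers and $T$ rounds. The prices are $P=\{1/k,2/k,\dots,1\}$, and an *arm* is a pair $(b,p)$ of a buyer and a price. Buyer $b$ has a value distribution $\mathbf D_b$ on $[0,1]$ with mean $\mu_b$.

In round $t$ the seller pulls an arm $(b_t,p_t)$. Buyer $b_t$ sees a fresh draw $v_t\sim\mathbf D_{b_t}$ and accepts or rejects. Let $\mathbf A_t$ be the event that he accepts. The reward of the pull is $p_t\mathbf 1\{\mathbf A_t\}$.

Inside probabilities and expectations, $t$ denotes an independent, uniformly random round unless it is otherwise specified. The revenue and the utilities per round are thus

$$\mathrm{Rev}=\mathrm E[p_t\mathbf 1\{\mathbf A_t\}],\qquad u_b=\mathrm E[(v_t-p_t)\mathbf 1\{b_t=b,\mathbf A_t\}].$$

### 2.1 Buyer strategies and equilibria

A *myopic* buyer accepts exactly when $v_t\ge p_t$. A *strategic* buyer maximizes $u_b$, and may use any randomized, history-dependent strategy. He knows the round number and his own offers, values and answers so far. Any further information comes from a monitoring structure.

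**Definition 1 (Monitoring structure).** *Before each round, every strategic buyer may send a message to a mediator and receives a private signal. A monitoring structure specifies these signals as random functions of all previous offers, answers, messages and signals.*

This covers no monitoring, correlation devices, cheap talk, and *public monitoring*, in which all offers and answers are announced.

**Definition 2 (Equilibrium).** *A profile is an $\epsilon$-equilibrium if no strategic buyer $b$ can raise $u_b$ by more than $\epsilon$ by changing his strategy. An equilibrium sequence consists of a monitoring structure and an $\epsilon_T$-equilibrium for each $T$, where $\epsilon_T\to0$.*

The buyers and their distributions stay fixed as $T\to\infty$. As in [16], deviations are evaluated against the actual distributions. Section 5 treats private information.

### 2.2 Revenue Benchmarks

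Following [16], let $\bar\rho_b=\mu_b$ for a strategic buyer and $\bar\rho_b=\max_{p\in[0,1]}p\Pr_{v\sim\mathbf D_b}[v\ge p]$ for a myopic one. Number the buyers so that $\bar\rho_1\ge\bar\rho_2\ge\cdots$. The *second price* is $\bar\rho_2$, and the seller's regret is $T(\bar\rho_2-\mathrm{Rev})$.

In the *proportional-share auction*, each bidder makes a payment and receives a share of the good proportional to it. For values $\mu_1\ge\mu_2\ge\cdots$ with $\mu_2>0$, the equilibrium revenue is the unique $\kappa\in(0,\mu_2)$ such that

$$\sum_{b:\,\mu_b>0}\left(1-\kappa/\mu_b\right)^+=1, \tag{1}$$

and the terms of the sum are the equilibrium shares [10]. We use (1) only as the definition of $\kappa$, and we set $\kappa=0$ if fewer than two values are positive. The left side of (1) equals $\max_m\sum_{b\le m}(1-\kappa/\mu_b)$, so

$$\kappa=\max_{m:\,\mu_m>0}\frac{m-1}{\sum_{b\le m}1/\mu_b}\ \ge\ \max_m\left(1-\frac1m\right)\mu_m. \tag{2}$$

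### 2.3 The UCB Algorithm

Let $\Lambda$ be a constant multiple of $\log T$ with $\Lambda\ge\log T\ge1$. If arm $(b,p)$ has been pulled $s$ times before round $t$, with average reward $\hat r$, its *index* is

$$\mathrm{Ucb}(b,p,t)=\hat r+\sqrt{\Lambda/s}.$$

The index is $+\infty$ if $s=0$.

```
UCB
for t = 1, ..., T:
    pull an arm (b, p) that maximizes Ucb(b, p, t)
```

Ties are broken by any rule. We assume that $k\to\infty$ and $k\log T=o(T)$, which includes the grid used for UCB in [16]. The two error terms

$$\eta=\frac1k+\frac1\Lambda,\qquad \sigma=\sqrt{\frac{nk\Lambda}{T}}$$

then tend to zero.

## 3 UCB as a Descending Clock

**Definition 3 (Clock).** *The clock in round $t$ is*

$$L_t=\min\Big\{1,\ \min_{t'\le t}\ \max_{b,p}\mathrm{Ucb}(b,p,t')\Big\}.$$

The clock never rises, and the arm pulled in round $t$ has index at least $L_t$. The next two lemmas hold on every run, whatever the buyers do.

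**Lemma 1.**

*(a) For every $\ell\in[0,1]$ and every set $\mathcal S$ of arms, the total payment on $\mathcal S$ is at least*
$$\ell\cdot|\{t:(b_t,p_t)\in\mathcal S,\ L_t\ge\ell\}|-2\sigma T.$$

*(b) We have $\sum_{t=1}^T(L_t-p_t)^+\le3\sigma T$.*

*Proof.* (a) Suppose an arm is pulled $N\ge2$ times while the clock is at least $\ell$. These are its first $N$ pulls, and its index at the last of them is at least $\ell$. It has therefore paid at least
$$\ell(N-1)-\sqrt{\Lambda(N-1)}\ge\ell N-2\sqrt{\Lambda N}.$$
The last bound is trivial for $N\le1$. Sum over arms, using $\sum\sqrt{\Lambda N}\le\sqrt{nk\Lambda T}=\sigma T$.

(b) If the arm pulled in round $t$ has $s\ge1$ previous pulls, then $L_t\le p_t+\sqrt{\Lambda/s}$. An arm with $N\ge1$ pulls in total thus contributes at most $1+2\sqrt{\Lambda N}\le3\sqrt{\Lambda N}$. Sum as before. □

**Lemma 2.** *Fix an arm $(b,p)$. Let $\tau$ be the first round in which it is pulled with index below $p$, or $\infty$ if there is no such round.*

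*(a) If buyer $b$ accepts every offer from round $\tau$ on, then $(b,p)$ is pulled in every round from $\tau$ on.*

*(b) If $L_t<p-1/\Lambda$, then $\tau<t$. If $\tau\le t$, then $L_t<p$.*

*Proof.* Suppose an arm with $s\ge1$ pulls and index $I$ receives reward $x$. Since $\sqrt{\Lambda s}$ increases with $s$, its new index $I'$ satisfies

$$(s+1)I'\ge sI+x. \tag{3}$$

(a) Let $I_0<p$ be the index of $(b,p)$ in round $\tau$. All other indices are at most $I_0$, and they change only when their arms are pulled. By (3) and induction, the index of $(b,p)$ is strictly above $I_0$ in all later rounds.

(b) If $L_t<p-1/\Lambda$, some pull before round $t$ left $(b,p)$ with an index $I'<p-1/\Lambda$. Say this was pull number $s+1$. Since $I'<1$, we have $s+1>\Lambda$. If the index at that pull had been at least $p$, then (3) would give $I'\ge ps/(s+1)\ge p-1/\Lambda$. Hence $\tau<t$. The second claim holds because the largest index in round $\tau$ is below $p$. □

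For $\ell\in(0,1]$, we say that buyer $b$ *stops the clock at $\ell$* if he modifies his strategy as follows. He sets $p=\lceil k\ell\rceil/k$, plays as before until the round $\tau$ of Lemma 2, and accepts every offer from that round on. He can recognize $\tau$ from his own history.

The event $\{\tau\le t\}$ is determined before $v_t$ is drawn. By Lemma 2(a), the modification changes his utility by exactly

$$\mathrm E\Big[\mathbf 1\{\tau\le t\}\big(\mu_b-p-(v_t-p_t)\mathbf 1\{b_t=b,\mathbf A_t\}\big)\Big], \tag{4}$$

where the expectation is taken under the *original* profile. The rivals' reactions to the deviation do not appear in (4). Moreover, Lemma 2(b) gives

$$\mathbf 1\{\tau\le t\}=\mathbf 1\{L_t\le\ell\}\quad\text{unless}\quad|L_t-\ell|\le\eta. \tag{5}$$

## 4 The Equilibrium Revenue of UCB

### 4.1 The guarantee and its tightness

Let $C_b(\ell)=\mathrm E_{v\sim\mathbf D_b}[(v-\ell)^+]$. This is the most that buyer $b$ can expect to gain from one offer at price $\ell$. Define

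$$\Psi(\ell)=\sum_{b\text{ strategic}:\ \mu_b>\ell}\frac{\mu_b-\ell}{C_b(\ell)},\qquad \ell^*=\inf\{\ell\ge0:\Psi(\ell)\le1\}.$$

Informally, each term of $\Psi(\ell)$ is the share of the remaining offers that a buyer must be promised if he is not to stop the clock at $\ell$. The clock cannot end at a level where these shares sum to more than one.

**Theorem 1.** *For any value distributions and any mixture of myopic and strategic buyers, every equilibrium sequence of UCB satisfies*

$$\liminf_{T\to\infty}\mathrm{Rev}\ \ge\ \max\Big\{\ell^*,\ \max_{b\text{ myopic}}\bar\rho_b\Big\}.$$

**Corollary 1.** *In every equilibrium sequence of UCB, $\liminf\mathrm{Rev}$ is at least each of the following:*

1. *the proportional-share revenue $\kappa$ of the strategic buyers' means;*
2. *$(1-1/m)\bar\rho_m$ for every $m\le n$, and in particular $\bar\rho_2/2$;*
3. *$\bar\rho_2-d/\sqrt8$, if each strategic buyer's value has standard deviation at most $d$.*

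Taking $d=0$ shows that, when strategic buyers have constant values, UCB has regret at most $o(T)$ in every equilibrium sequence. With fluctuating values its regret can be linear.

**Theorem 2.** *Let all buyers be strategic, with values in $\{0,1\}$ and means $\mu_1\ge\mu_2\ge\cdots$ such that $\mu_2>\mu_1^2$. Under any monitoring structures, UCB has an equilibrium sequence whose revenue converges to a number $\lambda<\mu_2$ with*

$$\kappa\le\lambda\le\kappa+\mu_1^2.$$

Take any vector of means with $\mu_2>0$ and scale it by a factor tending to zero. The hypothesis eventually holds, and $\lambda/\kappa\to1$. So part 1 of Corollary 1 is tight for all ratios between the means. Taking $m$ equal means, with the others zero, shows that part 2 is tight.

We obtain an exact answer on every instance in the unrestricted-payment model of [6]. There, each of $n$ strategic agents is a single arm. When pulled, he draws $v\sim\mathbf D_b$, pays any amount $x\in[0,1]$, and gains $v-x$. The reward of the pull is $x$.

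**Theorem 3.** *Consider UCB in the model of [6], with any distributions such that $\mu_2>0$, and any monitoring structures. Every equilibrium sequence has $\liminf\mathrm{Rev}\ge\kappa$, and some equilibrium sequence has $\mathrm{Rev}\to\kappa$.*

### 4.2 Proof of Theorem 1 and Corollary 1

**Myopic buyers.** Rounding down the best price of a myopic buyer $b$ gives an arm whose rewards are i.i.d. with mean at least $\bar\rho_b-1/k$. (If that price is below $1/k$, any of his arms will do.) By Hoeffding's inequality, the index of this arm ever falls below its mean with probability at most $Te^{-2\Lambda}\le1/T$. Outside this event, $L_T\ge\bar\rho_b-1/k$. Lemma 1(a) gives $\mathrm{Rev}\ge\bar\rho_b-o(1)$.

**The lowest level of the clock.** Pass to a subsequence along which $\mathrm{Rev}$ tends to its lower limit and the law of $L_t$ converges weakly. Let $H$ be the limiting distribution function, and let $\ell_0$ be the smallest point of its support. For $\ell<\ell_0$ we have $\Pr[L_t\ge\ell]\to1$, so Lemma 1(a) gives $\lim\mathrm{Rev}\ge\ell_0$. It remains to prove that $\Psi(\ell_0)\le1$. This is trivial if $\ell_0=1$, so assume that $\ell_0<1$.

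**Stopping just above that level.** Let $\ell\in(\ell_0,1)$ be a continuity point of $H$. Note that $H(\ell)>0$. Let $b$ be a strategic buyer with $\mu_b>\ell$.

The function $C_b$ is non-increasing and 1-Lipschitz. Given the history and an offer to $b$ in round $t$, his expected utility in that round is therefore at most

$$C_b(p_t)\le C_b(\ell_0)+(\ell_0-L_t)^++(L_t-p_t)^+.$$

The last two terms have expectation $o(1)$, by the choice of $\ell_0$ and by Lemma 1(b).

Stopping the clock at $\ell$ gains $b$ at most $\epsilon_T$. Since $\Pr[|L_t-\ell|\le\eta]\to0$, formulas (4) and (5) give

$$(\mu_b-\ell)\Pr[L_t\le\ell]\ \le\ C_b(\ell_0)\Pr[L_t\le\ell,\ b_t=b]+o(1).$$

Divide by $C_b(\ell_0)>0$ and sum over these buyers. The events $\{b_t=b\}$ are disjoint, so letting $T\to\infty$ and dividing by $H(\ell)$ yields

$$\sum_{b\text{ strategic}:\ \mu_b>\ell}\frac{\mu_b-\ell}{C_b(\ell_0)}\le1.$$

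Letting $\ell\downarrow\ell_0$ through continuity points gives $\Psi(\ell_0)\le1$. This proves Theorem 1. □

*Proof of Corollary 1.* Since $C_b\le\mu_b$, equation (1) gives $\Psi(\ell)>1$ for $\ell<\kappa$. This proves part 1.

For part 2, if one of the top $m$ buyers is myopic, Theorem 1 gives at least $\bar\rho_m$. Otherwise use part 1 and (2).

For part 3, we may likewise assume that buyers 1 and 2 are strategic. Let $0\le\ell<\mu_2-d/\sqrt8$, let $b\in\{1,2\}$, and put $g=\mu_b-\ell$. Then
$$C_b(\ell)=\tfrac12\big(g+\mathrm E|v-\ell|\big)\le\tfrac12\big(g+\sqrt{g^2+d^2}\big)<2g.$$
Hence $\Psi(\ell)>1$. □

### 4.3 Proof of Theorem 2

**The strategies.** Let $c=\mu_1^2$. Define $\lambda$ so that $\lambda-c$ is the proportional-share revenue of the values $(\mu_b-c)^+$. Then $c<\lambda<\mu_2$, and (2) gives $\lambda\le\kappa+c$.

Call buyer $b$ *active* if $\mu_b>\lambda$. At least two buyers are active. For an active buyer, set

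$$x_b=\frac{\mu_b-\lambda}{\mu_b-c},\qquad w_b=(\lambda-c)x_b,\qquad q_b=\frac{c}{\mu_b}\in[\mu_1,1).$$

Set $x_b=w_b=0$ for inactive buyers. By (1), $\sum_bx_b=1$.

Inactive buyers reject everything. An active buyer's *main arm* has price $\lceil kq_b\rceil/k$, and he rejects all other prices. On his main arm he accepts the first $\lceil Tw_b/(q_b-c)\rceil$ offers, and afterwards accepts exactly when his value is $1$. Everyone ignores signals.

Suppose at most one buyer deviates. By Hoeffding's inequality, the following holds with probability $1-o(1)$ for every complying active buyer $j$ and all $s$ simultaneously. After $sT$ pulls of his main arm, he has paid

$$T\big(\min\{q_js,\ w_j+cs\}+o(1)\big). \tag{6}$$

We work on this event. All error terms are uniform over deviations.

**The shares of complying buyers.** Let $L=L_T$, and let $y_b$ be the fraction of rounds in which $b$ receives the offer. Suppose that $L<\mu_1$.

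In some round all indices are at most $L$. In that round, the main arm of a complying active buyer $j$ has average reward at most $L<q_j$, so he has finished his initial acceptances. By (6), $(L-c)s\ge w_j-o(1)$ for some $s\le y_j$. At least one such buyer exists, so $L-c$ is bounded below by a positive constant. Therefore

$$y_j\ge\frac{w_j}{L-c}-o(1)\qquad\text{for every complying buyer }j. \tag{7}$$

**Utility from complying.** Suppose everyone complies. Either $L\ge\mu_1$, or we can sum (7) and use $\sum_jw_j=\lambda-c$. In both cases $L\ge\lambda-o(1)$.

Apply Lemma 1(a) with $\ell=L$. The arms that never pay receive an $o(1)$ fraction of the rounds. If the main arm of $j$ receives a fraction $s_j$, then (6) gives $w_j+cs_j\ge\lambda s_j-o(1)$, so $s_j\le x_j+o(1)$. Since the $s_j$ sum to $1-o(1)$, we get $s_j=x_j+o(1)$.

By (6), buyer $j$ pays $\lambda x_j+o(1)$ per round. He buys every valuable impression offered on his main arm. Hence

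$$u_j\to x_j(\mu_j-\lambda),\qquad \mathrm{Rev}\to\lambda.$$

**Utility from deviating.** Let buyer $b$ use any strategy. His expected value per round is at most $\mu_b\mathrm E[y_b]$. Lemma 1(a) with $\ell=L$ then gives

$$u_b\le\mathrm E[y_b(\mu_b-L)]+2\sigma.$$

The quantity $y_b(\mu_b-L)$ can be positive only if $L<\mu_b$. In that case (7) applies, and with $z=L-c$ it gives

$$y_b\le1-\frac{(1-x_b)(\lambda-c)}{z}+o(1).$$

If $b$ is inactive, then $z<\lambda-c$, so $y_b=o(1)$. If $b$ is active, put $\nu=\mu_b-c$, so that $1-x_b=(\lambda-c)/\nu$. The inequality of arithmetic and geometric means gives

$$(\nu-z)\left(1-\frac{(\lambda-c)^2}{\nu z}\right)\le\nu+\frac{(\lambda-c)^2}{\nu}-2(\lambda-c)=x_b(\mu_b-\lambda).$$

In either case the deviation gains at most $o(1)$. The profiles thus form an equilibrium sequence, and $\lambda\ge\kappa$ follows from Corollary 1. □

### 4.4 Proof of Theorem 3

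Lemma 1(a) holds with $\sigma=\sqrt{n\Lambda/T}$. An agent now stops the clock at $\ell$ by paying $\ell$ forever, starting from his first pull with index below $\ell$. The proof of Lemma 2 applies with $p=\ell$, and (5) holds with $\eta=1/\Lambda$.

An agent's expected utility from a pull is at most $\mu_b$. The argument of Section 4.2 therefore applies with $\mu_b$ in place of $C_b$. It gives $\sum_{b:\mu_b>0}(1-\ell_0/\mu_b)^+\le1$, that is, $\ell_0\ge\kappa$.

For the matching equilibrium, take $c=0$, $\lambda=\kappa$ and $q_b=1$ in Section 4.3. Agent $b$ pays $1$ on his first $\lceil w_bT\rceil$ pulls and nothing afterwards. Then (6) holds surely, and each agent keeps the value of all his pulls. The rest of that proof is unchanged. □

## 5 Private Values and the First-Price Auction

In this section all buyers are strategic, and buyer $b$ values every impression at $\mu_b$. The values $\mu_b$ are drawn independently from a distribution $F$ with a continuous, positive density $f$ on $[0,1]$, and are no longer sorted. Each buyer knows only his own value, which we call his *type*. In an $\epsilon$-equilibrium, no type of any buyer can gain more than $\epsilon$.

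The seller may set a reserve $r\in[0,1)$. If $r>0$, she adds one arm that keeps the impression. UCB credits this arm with reward $r$, which does not count as revenue.

The symmetric equilibrium bid in the first-price auction with reserve $r$ is [17]

$$\beta(v)=v-\frac{\int_r^vF(z)^{n-1}dz}{F(v)^{n-1}},\qquad v>r.$$

Let $M=\max_b\mu_b$.

**Theorem 4.** *Under any monitoring structures, UCB has an equilibrium sequence. In every equilibrium sequence and for every $\delta>0$, the following holds in a uniformly random round with probability tending to one:*

- *if $M>r$, the buyer with value $M$ buys the impression at a price within $\delta$ of $\beta(M)$;*
- *if $M<r$, the seller keeps the impression.*

**Corollary 2.** *In every equilibrium sequence, $\mathrm{Rev}$ converges to the expected revenue of the second-price auction with reserve $r$. If $v-(1-F(v))/f(v)$ is increasing and vanishes at $r$, this limit is the largest revenue of any Bayesian incentive-compatible, individually rational auction.*

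The corollary follows from Theorem 4 by revenue equivalence and Myerson's characterization of optimal auctions [15].

For existence, each buyer rejects everything until the clock reaches his first-price bid, and then stops it. Uniqueness is harder. Buyers can reveal their types, divide the impressions, or pay high prices early and waste impressions later. We exclude all of these with one family of deviations: imitate a lower type, and then stop the clock. The proof is in Appendix A.

## 6 Anytime UCB and Thompson Sampling

Consider an algorithm that pulls an arm with the highest *score* $\hat r+Z/\sqrt s$, where unpulled arms have score $+\infty$. In UCB1 [2], $Z=\sqrt{2\log t}$ in round $t$. In Gaussian Thompson sampling [1], in the form used in [9], $Z$ is an independent standard normal variable for each arm and round.

**Theorem 5.** *Fix $k\ge3$, and let the seller run UCB1 or Gaussian Thompson sampling. Let all buyers be strategic, with arbitrary distributions, under public monitoring. For every buyer $b^*$ there is a $(2/k+o(1))$-equilibrium in which $b^*$ buys an expected $1-o(1)$ fraction of the impressions at price $2/k$.*

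Consequently, if $k$ tends to infinity slowly enough, both algorithms have equilibrium sequences with $\mathrm{Rev}\to0$. On the same grids, fixed-horizon UCB earns at least $\bar\rho_2/2$ in every equilibrium sequence.

The difference is that these algorithms eventually return to an arm that was rejected only a few times. In the equilibrium, the rivals of $b^*$ quickly build long and poor records, so that their arms with prices above $1/k$ are abandoned. Meanwhile, $b^*$ keeps a short record at price $1$. If a rival deviates, $b^*$ starts accepting that price, and the algorithm finds it within $o(T)$ rounds. The proof is in Appendix B.

## 7 Discussion and Future Directions

Fixed-horizon UCB creates competition without second-price payments or consistency checks. Its worst equilibrium revenue is at least the proportional-share revenue, and the guarantee rises to the second price as values become steady.

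Several questions remain. Our results are limits, and we have not determined their rates. In the posted-price model, Theorem 2 shows tightness in the worst case over distributions, but we do not claim that $\ell^*$ is attained for each profile of distributions. We also do not characterize the equilibria when values are both private and fluctuating. Finally, Theorem 5 uses a slowly growing grid and a threat that need not be credible. It would be interesting to know whether it extends to fine grids and to sequential equilibria.

## References

[1] S. Agrawal and N. Goyal. 2017. Near-optimal regret bounds for Thompson sampling. *Journal of the ACM* 64(5).

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.

[3] A. Ben Yahmed, C. Calauzènes, and V. Perchet. 2024. Strategic arms with side communication prevail over low-regret MAB algorithms. arXiv:2408.17101.

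[4] A. Ben Yahmed, C. Calauzènes, and V. Perchet. 2024. Strategic multi-armed bandit problems under debt-free reporting. In *NeurIPS*.

[5] D. Bergemann, B. Brooks, and S. Morris. 2017. First-price auctions with general information structures: Implications for bidding and revenue. *Econometrica* 85(1).

[6] M. Braverman, J. Mao, J. Schneider, and S. M. Weinberg. 2019. Multi-armed bandit problems with strategic arms. In *COLT*.

[7] S. A. Esmaeili, S. Shin, and A. Slivkins. 2025. Robust performance incentivizing algorithms for multi-armed bandits with strategic agents. In *AAAI*.

[8] M. Feldman, B. Lucier, and N. Nisan. 2016. Correlated and coarse equilibria of single-item auctions. In *WINE*.

[9] Z. Feng, D. C. Parkes, and H. Xu. 2020. The intrinsic robustness of stochastic bandits to strategic manipulation. In *ICML*.

[10] A. L. Hillman and J. G. Riley. 1989. Politically contestable rents and transfers. *Economics and Politics* 1(1).

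[11] F. Kelly. 1997. Charging and rate control for elastic traffic. *European Transactions on Telecommunications* 8(1).

[12] R. Kleinberg and T. Leighton. 2003. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In *FOCS*.

[13] R. Kleinberg, B. Waggoner, and E. G. Weyl. 2016. Descending price optimally coordinates search. In *EC*.

[14] G. Lopomo, L. M. Marx, and P. Sun. 2011. Bidder collusion at first-price auctions. *Review of Economic Design* 15(3).

[15] R. B. Myerson. 1981. Optimal auction design. *Mathematics of Operations Research* 6(1).

[16] H. Nazerzadeh, R. Paes Leme, A. Rostamizadeh, and U. Syed. 2016. Where to sell: Simulating auctions from learning algorithms. In *EC*.

[17] J. G. Riley and W. F. Samuelson. 1981. Optimal auctions. *American Economic Review* 71(3).

[18] G. Tullock. 1980. Efficient rent seeking. In *Toward a Theory of the Rent-Seeking Society*. Texas A&M University Press.

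[19] R. Weber. 1992. On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2(4).

## A Proof of Theorem 4

With the reserve arm present, Lemmas 1 and 2 still hold for the buyers' arms, and $L_t\ge r$ in every round.

Let $G_0(v)=\int_r^vF^{n-1}$ for $v\ge r$, and let $G_0(v)=0$ for $v<r$. Put $\beta(r)=r$. On $(r,1]$ we have

$$G_0=(v-\beta)F^{n-1},\qquad \beta'=(n-1)(v-\beta)f/F>0. \tag{8}$$

### A.1 Existence

A type $v\le r$ rejects everything. A type $v>r$ rejects everything until he stops the clock at $\beta(v)$. All types send the same fixed messages and ignore signals.

For $\ell\ge r$, let $\Phi(\ell)$ be the probability that no rival of a given buyer has a bid above $\ell$. The function $\Phi$ is continuous, with $\Phi(\beta(a))=F(a)^{n-1}$, and it equals $1$ above $\beta(1)$. Convexity of $G_0$ gives
$$(v-\beta(a))F(a)^{n-1}=G_0(a)+(v-a)F(a)^{n-1}\le G_0(v).$$
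Hence $(v-\ell)^+\Phi(\ell)\le G_0(v)$ for all $\ell\ge r$.

**Utility from deviating.** Fix any strategy for a buyer of type $v$, and run it against rivals who always reject. This run, with clock $L_t$, is independent of the rivals' types. The real run agrees with it until a rival stops the clock, after which our buyer receives no offers.

By Lemma 2(b), he can receive an offer in round $t$ of the real run only if all rival bids are at most $L_t+\eta$. By Lemma 1(b), his utility is at most

$$\mathrm E[(v-L_t)^+\Phi(L_t+\eta)]+3\sigma\le G_0(v)+\eta+3\sigma.$$

**Utility from complying.** Fix $\delta>0$ and let $v\ge r+\delta$. Consider the run in which everyone rejects. Until this buyer's stopping round, the clock is at least $\beta(r+\delta)-\eta$, while every arm has average reward at most $r$. So each arm is pulled $O_\delta(\Lambda)$ times before that round, and the round is $o(T)$.

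By Lemma 2(b), he stops before every rival whose bid is at most $\beta(v)-\eta$. His utility is therefore at least

$$(v-\beta(v))\,\Phi(\beta(v)-\eta)-o(1)=G_0(v)-o(1),$$

uniformly over $v\ge r+\delta$. A type $v<r+\delta$ has utility at least $-1/k$, and $G_0(v)\le\delta$. Since $\delta$ is arbitrary, these profiles form an equilibrium sequence.

### A.2 Uniqueness of the outcome

**Passing to a limit.** Fix an equilibrium sequence. When the seller keeps the impression, set $b_t=0$ and $p_t=1$, and say that $\mathbf A_t$ fails. By compactness, it suffices to consider a subsequence along which the law of

$$(\mu_1,\dots,\mu_n,\ b_t,\ \mathbf 1\{\mathbf A_t\},\ p_t,\ L_t)$$

converges weakly, and to show that the limit is the first-price outcome.

Write the limit as $(\mu_1,\dots,\mu_n,h,\mathbf 1\{\mathbf A\},p,L)$. Let $V=\mu_h$, where $\mu_0=0$. Almost surely $p\ge L\ge r$, by Lemma 1(b). Also $L=r$ when $h=0$, because the reserve arm has index $r+\sqrt{\Lambda/s}$. Define

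$$Q=\Pr[h=0],\qquad X(a)=\Pr[\mathbf A,\ V\le a],\qquad \Pi(a)=\mathrm E[p\,\mathbf 1\{\mathbf A,\ V\le a\}],$$

$$H(\ell)=\Pr[L\le\ell],\qquad K(\ell)=\mathrm E[(\ell-L)^+]=\int_0^\ell H.$$

Since $F$ has no atoms, $X$ and $\Pi$ are continuous and are the limits of their finite-horizon counterparts. Apply Lemma 1(a) to the arms of the buyers whose types are at most $a$. In the limit it gives

$$\ell\,\Pr[h\ne0,\ V\le a,\ L>\ell]\le\Pi(a). \tag{9}$$

**The envelope formula.** At horizon $T$, let $x_b(v)$ be the expected fraction of impressions bought by type $v$ of buyer $b$, and let $\pi_b(v)$ be his expected payment per round. Since types are independent, type $a$ earns $ax_b(v)-\pi_b(v)$ by imitating type $v$. The function

$$U_b^T(a)=\sup_v\{ax_b(v)-\pi_b(v)\}$$

is convex, non-decreasing and 1-Lipschitz. It is within $\epsilon_T$ of the equilibrium utility of type $a$. Also $-\epsilon_T\le U_b^T(0)\le0$, since a buyer can always reject.

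Along a further subsequence, $U_b^T$ converges uniformly to a convex function $U_b$ with $U_b(0)=0$. For all $a$ and $v$,
$$U_b^T(a)\ge U_b^T(v)+(a-v)x_b(v)-\epsilon_T.$$
It follows that $x_b(v)\to U_b'(v)$ at every interior point where $U_b$ is differentiable. With $U=\sum_bU_b$, bounded convergence gives

$$X(a)=\int_0^aU'\,dF,\qquad \Pi(a)=\int_0^a\big(vU'(v)-U(v)\big)\,dF(v)\le aX(a).$$

Since $p\ge r$, we also have $\Pi(r)\ge rX(r)$. This forces $U'=0$ almost everywhere on $[0,r]$, so $U$, $X$ and $\Pi$ vanish there.

**Imitating and then stopping.** Let $r<\ell<a\le1$, where $\ell$ is a continuity point of $H$. Suppose type $a$ of buyer $b$ imitates type $v$. Let $\Gamma_b(a,v)$ be his additional gain from stopping the clock at $\ell$. This is (4), conditioned on $\mu_b=v$, with both $\mu_b$ and $v_t$ in the integrand replaced by $a$. It is non-decreasing in $a$. The equilibrium conditions give

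$$\Gamma_b(a,v)\le U_b^T(a)-ax_b(v)+\pi_b(v)+\epsilon_T\qquad\text{for }v\le a,$$

$$\Gamma_b(a,v)\le\Gamma_b(v,v)\le\epsilon_T\qquad\text{for }v>a.$$

Integrate over $v\sim F$, sum over $b$, and pass to the limit using (5). We obtain

$$\mathrm E\Big[\mathbf 1\{L\le\ell\}\big(n(a-\ell)-(a-p)\mathbf 1\{\mathbf A\}\big)\Big]\le U(a)F(a)-aX(a)+\Pi(a).$$

On $\{L\le\ell\}$ we have $(a-p)\mathbf 1\{\mathbf A\}\le(a-L)\mathbf 1\{h\ne0\}$. Since $L=r$ when $h=0$, it follows that

$$(n-1)(a-\ell)H(\ell)-K(\ell)\le B(a), \tag{10}$$

where
$$B(a)=U(a)F(a)-aX(a)+\Pi(a)-(a-r)Q.$$
By right-continuity, (10) holds for all $\ell\in[r,a)$.

**Integrating along the first-price bid.** The functions differentiated below are locally Lipschitz on $(r,1]$, and derivatives are taken almost everywhere. We have $B'=U'F-(X+Q)$. Using (8), and (10) at $\ell=\beta(a)$, we get

$$\frac{d}{da}\,\frac{K(\beta)+B}{F}=\frac f{F^2}\Big[(n-1)(a-\beta)H(\beta)-K(\beta)-B\Big]+\frac{B'}F\le U'-\frac{X+Q}F.$$

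We claim that $(K(\beta)+B)/F\to0$ as $a\downarrow r$. For $r>0$, this holds because $K(r)=B(r)=0$. For $r=0$, we have $Q=0$ and $B(a)=O(a^2)$. Then (10) at $\ell=0$ gives $H(0)=0$, so $K(\beta(a))\le aH(a)=o(a)$. The claim follows because $F(a)=\Theta(a)$.

Let $G(a)=\int_r^a(X+Q)/F$. Integrating from $r$ gives $K(\beta)+B\le F(U-G)$, that is,

$$K(\beta)\le aX-\Pi+(a-r)Q-FG. \tag{11}$$

Now split $K(\beta)$ according to whether the impression is bought, kept or rejected. Define

$$S(a)=\mathrm E\Big[\mathbf 1\{\mathbf A\}\big((\beta(a)-L)^+-(\beta(a)-p)\mathbf 1\{V\le a\}\big)\Big],$$

$$W(\ell)=\mathrm E\big[(\ell-L)^+\mathbf 1\{h\ne0,\ \text{not }\mathbf A\}\big].$$

Both integrands are nonnegative, the first because $p\ge L$. We have
$$K(\beta)=\beta X-\Pi+S+(\beta-r)Q+W(\beta).$$
Substituting in (11) yields

$$S+W(\beta)\le(a-\beta)(X+Q)-FG. \tag{12}$$

Let $\gamma=G/G_0$ on $(r,1]$. By (8) and (12),

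$$\gamma'=\frac{(a-\beta)(X+Q)-FG}{(a-\beta)FG_0}\ \ge\ \frac{S+W(\beta)}{(a-\beta)FG_0}\ \ge\ 0. \tag{13}$$

At $a=1$, inequality (12) gives $G(1)\le1-\beta(1)=G_0(1)$. So $\gamma$ is non-decreasing, with values in $[0,1]$.

**The boundary condition.** We show that $\gamma(r+)=1$.

First let $r>0$. Inequality (9) with $a=r$ and $\ell=r/2$ gives $\Pr[h\ne0,\ V\le r]=0$. Hence $Q\ge F(r)^n$, and $\gamma(r+)=Q/F(r)^n\ge1$.

Now let $r=0$, so that $h\ne0$ always. Suppose that $\gamma(0+)<1-2\delta$ for some $\delta>0$. Then there are arbitrarily small $z>0$ with $X(z)\le(1-2\delta)F(z)^n$. For such $z$ we have $\Pi(z)\le zF(z)^n$, so (9) gives
$$\Pr[V\le z,\ L>z/\delta]\le\delta F(z)^n.$$
On the other hand, $\Pr[V\le z]\ge\Pr[M\le z]=F(z)^n$. So with probability at least $\delta F(z)^n$, the offer is rejected and $L\le z/\delta$. Consequently,
$$W(\ell)\ge zF(z)^n\qquad\text{for all }\ell\ge2z/\delta.$$

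Since $f$ is bounded above and away from zero, $F(a)=\Theta(a)$ and $\beta(a)=\Theta(a)$. Choose a constant $C$ such that $\beta(Cz)\ge2z/\delta$ for all small $z$. For $a\in[Cz,2Cz]$, inequality (13) gives

$$\gamma'(a)\ge\frac{zF(z)^n}{a^2F(a)^n}=\Omega(1/z).$$

Thus $\gamma(2Cz)-\gamma(Cz)$ is bounded below by a positive constant for arbitrarily small $z$. This contradicts the existence of the limit $\gamma(0+)$.

**Conclusion.** We have shown that $\gamma\equiv1$. Hence $X+Q=F^n$ on $[r,1]$. By (13), the continuous function $S$ vanishes there.

Taking $a=1$ shows that offers are almost never rejected. Therefore $\Pr[V\le a]=X(a)+Q=\Pr[M\le a]$ for all $a\ge r$. Since $V\le M$, we get $V=M$ almost surely on $\{M>r\}$. Since $X(r)=0$, the impression is kept on $\{M<r\}$.

Finally, use $S(a)=0$ for all rational $a\in(r,1]$. Almost surely on $\mathbf A$, the inequality $V\le a$ implies $p\le\beta(a)$, and $V>a$ implies $p\ge L\ge\beta(a)$. By continuity of $\beta$, we conclude that $p=\beta(V)$. □

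## B Proof of Theorem 5

Constants in this appendix may depend on $n$ and $k$. Set

$$m=\lceil\log^2T\rceil,\qquad t_0=\lceil\log^3T\rceil,\qquad t_1=\big\lceil e^{\sqrt{\log T}}\big\rceil.$$

**The strategies.** Call the buyers other than $b^*$ *rivals*. A rival always rejects price $1/k$. At each other price, he accepts the first $m$ offers and rejects the rest. Buyer $b^*$ accepts in exactly the following cases:

- the price is $1/k$;
- the price is $2/k$ and the round is later than $t_0$;
- the price is $1$, and some rival has already departed from his prescribed answers during the first $t_1$ rounds.

**Splitting the probability space.** Let Nice be the event that, for each $u\in\{t_0,t_1,T\}$, all the variables $Z$ of the first $u$ rounds satisfy $|Z|\le2\sqrt{\log u}$. It always holds for UCB1. For Thompson sampling it has probability $1-o(1)$, by the Gaussian tail bound. On Nice, for each of these three values of $u$:

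(∗) In the first $u$ rounds, each arm is pulled only $O(\log u)$ times with a score at least $1/(4k)$ above its average reward.

Indeed, such a pull requires $s\le64k^2\log u$.

**Lemma 3.** *Let $u\in\{t_0,t_1,T\}$ and $j\ge0$. Suppose that from some stopping time on, an arm with price $p$ is always accepted, having been rejected at most $j$ times before. Call a subsequent round low if it is among the first $u$ rounds and its highest score is below $p-1/(4k)$. If $N$ is the number of low rounds, then*
$$\mathrm E[N\,\mathbf 1\{\mathrm{Nice}\}]=O(e^{2j}\log u).$$

*Proof.* After $s\ge1$ pulls, the arm's average reward is at least $p-\min\{1,j/s\}\ge p-\sqrt{j/s}$. Its score is thus at least $p+(Z-\sqrt j)/\sqrt s$. For UCB1, no round after $e^{j/2}$ is low.

For Thompson sampling, on Nice no round is low once
$$s\ge s^*:=16k^2\big(\sqrt j+2\sqrt{\log u}\big)^2.$$
Consider a round in which all other arms have scores below $p$. Conditionally on the past and on those scores, the arm is pulled with probability at least $\Pr[Z\ge\sqrt j]\ge e^{-j}/7$. The expected number of such rounds with $s<s^*$ is therefore at most $7e^j(s^*+1)$. On Nice, every low round is one of them. □

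The next three steps concern the run in which everyone complies. Their conclusions hold with probability $1-o(1)$.

**The rejected arms of $b^*$ have short records.** Apply Lemma 3 to $(b^*,1/k)$ with $j=0$. On Nice, an expected $O(\log u)$ of the first $u$ rounds have highest score below $3/(4k)$. By (∗), an arm that has never been accepted is pulled in only $O(\log u)$ of the other rounds. Markov's inequality, with $u=t_0$ and $u=t_1$, gives two bounds:

- $(b^*,2/k)$ is rejected at most $j_0=(\log T)^{1/3}$ times;
- $(b^*,1)$ is rejected at most $j_1=(\log T)^{2/3}$ times in the first $t_1$ rounds.

**The rivals' arms acquire long records.** During the first $t_0$ rounds, any arm with at least $km$ pulls has average reward at most $1/k$. By (∗), only $O(m)$ of these rounds have highest score at least $5/(4k)$.

Consider a rival's arm with price at least $2/k$. Its average reward never increases. Suppose that after round $t_0$ it is unpulled or has average reward at least $5/(4k)$. Then its score was at least $5/(4k)$ in every round so far in which its $Z$ was nonnegative. With probability $1-o(1)$ there are at least $t_0/3$ such rounds, which contradicts $m=o(t_0)$.

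So after round $t_0$, each such arm has average reward below $5/(4k)$, and hence more than $m$ pulls. Unless it is accepted again, its score remains below
$$\frac5{4k}+2\sqrt{\frac{\log T}m}<\frac3{2k}.$$

**The arm $(b^*,2/k)$ takes over.** Apply Lemma 3 to this arm with $j=j_0$ and $u=t_1$. Since $e^{2j_0}\log t_1=o(t_1)$, all but $o(t_1)$ of the rounds in $(t_0,t_1]$ have highest score at least $7/(4k)$. Every other arm has average reward at most $5/(4k)$, so by (∗) it wins only $O(\log t_1)$ of them.

Hence $(b^*,2/k)$ has at least $t_1/2$ pulls by round $t_1$. On Nice, its score in all later rounds is at least

$$\frac2k-\frac{\sqrt{j_0}+2\sqrt{\log T}}{\sqrt{t_1/2}}\ge\frac7{4k}.$$

Whatever the rivals do after round $t_1$, their arms with prices at least $2/k$ are never pulled again. All remaining arms other than $(b^*,2/k)$ have average reward at most $1/k$, so they are pulled $O(\log T)$ times. Thus $b^*$ buys all but $t_1+O(\log T)$ impressions at price $2/k$.

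**Incentives.** Buyer $b^*$ earns $\mu_{b^*}-2/k-o(1)$, and no strategy earns him more than $\mu_{b^*}$. A complying rival earns at least $-O(m/T)$.

Now let one rival deviate, and couple his run with the complying run until his first departure. If he does not depart by round $t_1$, the previous step shows that he receives $o(T)$ offers with probability $1-o(1)$.

If he does depart by round $t_1$, then $(b^*,1)$ is accepted from then on. Outside an event of probability $o(1)$, it has been rejected at most $j_1$ times. By Lemma 3, on Nice the expected number of later rounds with highest score below $1-1/(4k)$ is $O(e^{2j_1}\log T)=o(T)$. By (∗), arms with prices at most $1-1/k$ win only $O(\log T)$ of the other rounds. Offers at price $1$ give no positive utility.

In both cases the deviating rival earns at most $o(1)$, uniformly over his strategies. The profile is therefore a $(2/k+o(1))$-equilibrium. □
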